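# Crossing Counts for Adaptive Multilevel Splitting in Dimension One: A Relative Variance of Order log log(1/α)

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adaptive multilevel splitting estimates the probability $\alpha$ that a continuous one-dimensional strong Markov process reaches a high barrier before the origin. With $n$ particles, the usual estimator has a relative asymptotic variance of at least $\log(1/\alpha)/n$. We keep the simulation and the hypothesis of Cérou and Guyader, but compute the estimate from the crossings of a grid. Suppose that the proportion of retained particles tends to $p\in(0,1]$ and that the grid is refined, at any speed. The new estimator is then strongly consistent and asymptotically normal, with a slightly earlier stopping rule when $\alpha$ is a power of $p$. Its relative variance is explicit, always strictly smaller than the usual one, and of order $\log\log(1/\alpha)/n$. Asymptotic normality persists when $\alpha\to0$, provided $n\gg\log\log(1/\alpha)$. For diffusions with unknown drift, no function of the same trajectories can improve this sample size condition, nor the variance when $\alpha$ is not a power of $p$.

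**Keywords:** Asymptotic efficiency; Level crossings; Multilevel splitting; Rare events.

**Mathematics Subject Classification:** 65C05; 65C35; 60F05; 62M05.

## 1. INTRODUCTION

Consider a real-valued strong Markov process $(X_t)_{t\ge0}$ with continuous trajectories, started from $x_0>0$ and bound to hit the origin. Write $T_x$ for the hitting time of $x$ and fix a barrier $M>x_0$. We are interested in the small probability $\alpha$, and in its logarithmic size $L$:
$$\alpha=\mathbb P(T_M<T_0)>0,\qquad L=\log(1/\alpha).$$

Plain Monte Carlo needs about $1/\alpha$ trajectories to see the event once. Splitting [13] avoids this by restarting trajectories from intermediate levels. In the adaptive version of Cérou and Guyader [4], each level is chosen so that a proportion $p$ of the $n$ current trajectories exceeds it. Their main result is that the associated estimator $\hat\alpha_n$ converges almost surely, and that
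$$\sqrt n\Big(\frac{\hat\alpha_n}{\alpha}-1\Big)\xrightarrow[n\to\infty]{\mathcal D}\mathcal N\big(0,v(\alpha,p)\big),\qquad v(\alpha,p)=N\,\frac{1-p}{p}+\frac{1-r}{r}.\tag{1}$$
Here $N$ is the largest integer such that $p^N>\alpha$, and $r=\alpha p^{-N}$. One always has $v(\alpha,p)\ge L$. The value $v(\alpha,1):=L$ is reached when trajectories are replaced one at a time [11, 2, 1]. To our knowledge, it is the smallest variance obtained so far for this algorithm.

However, $\hat\alpha_n$ retains only one number from each trajectory, its maximum. A trajectory restarted from a high level must come down through all the lower ones, and its oscillations there are informative. A level from which $M$ is reached with probability $e^{-t}$ is visited by a number of trajectories of order $n(1+t)$, of which $\hat\alpha_n$ uses only $n$. This suggests that $L=\int_0^Ldt$ could be replaced by a multiple of $\int_0^Ldt/(1+t)$.

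We prove that this is so, under the hypothesis of [4] and without simulating anything more. We count the transitions between the points of a fine grid and insert them in the gambler's ruin formula. The resulting estimator $\tilde\alpha_n$ satisfies (1) with a variance $v_*(\alpha,p)<v(\alpha,p)$. (If $\alpha$ is a power of $p$, we stop the run slightly earlier.) For instance,
$$v_*(\alpha,1)=\frac{(1-\alpha)^2}{1+L}+2\int_0^L\frac{(1-e^{-t})^2}{1+t}\,dt\ \underset{\alpha\to0}{\sim}\ 2\log\log\frac1\alpha .\tag{2}$$
Estimation by transition counts is a classical idea, used in milestoning [8, 18, 16] and in temporal difference learning [10, 6, 7]. Our contribution is its analysis on the adaptive data produced by splitting, uniformly in $\alpha$ and in the number of grid points, together with matching lower bounds.

Section 2 recalls the algorithm and defines the estimator. Section 3 gives a finite-sample bound, from which consistency follows. Section 4 contains the central limit theorem, and Section 5 the lower bounds for diffusions. Section 6 gives numerical values, and Section 7 discusses earlier work and the scope of the method.

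## 2. THE ALGORITHM

Fix integers $1\le k<n$ and put $d=n-k$. As in [4], every trajectory is run until it hits $0$, and its *score* is its maximum. Fix also a deterministic grid
$$z_{-1}=0<z_0=x_0<z_1<\dots<z_m=M .$$
The grid has no influence on the simulation. One may take $z_0,\dots,z_m$ equally spaced.

- *Step 1.* Draw $n$ independent trajectories from $x_0$.

- *Step 2.* For $l=1,2,\dots$, let $\hat q_l$ be the $d$th smallest of the $n$ current scores. If $\hat q_l\ge M$, stop. Otherwise replace the $d$ lowest trajectories by $d$ independent ones started from $\hat q_l$.

- *Step 3.* Reduce each simulated trajectory, whether it was later replaced or not, to the sequence of grid points that it visits, omitting immediate repetitions. For $0\le i<m$, let $U_i$ be the total number of transitions $z_i\to z_{i+1}$, and $D_i$ the total number of transitions $z_i\to z_{i-1}$.

- *Step 4.* Return
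$$\tilde\alpha_n=\Bigg(1+\sum_{i=0}^{m-1}\ \prod_{j=0}^{i}\frac{D_j+1}{U_j+1}\Bigg)^{-1}.\tag{3}$$

Steps 1 and 2 are the algorithm of [4]. Its usual output is $\hat\alpha_n=\hat r\,(k/n)^{\hat N}$, where $\hat N$ is the number of restarts and $\hat r$ is the final proportion of scores at least $M$. In (3), the ratio $(D_j+1)/(U_j+1)$ estimates the odds of moving down from $z_j$.

## 3. CONSISTENCY

Our assumption is that of [4], except that $T_0$ need not be integrable.

**Hypothesis $(\mathcal H)$.** The process is time-homogeneous and strongly Markov, with continuous trajectories. Starting from $x_0$, we have $T_0<\infty$ a.s. and $\alpha>0$, and the distribution function $F$ of $\sup_{t\le T_0}X_t$ is continuous.

For $x\ge x_0$, put $y(x)=1/(1-F(x))$ and $u(x)=\log y(x)$, and let $y(0)=0$. On the grid, write
$$y_i=y(z_i),\qquad u_i=u(z_i),\qquad \theta_i=\frac{y_{i+1}}{y_i}-1,\qquad \eta=\max_{0\le i<m}\theta_i .$$
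The condition $\eta\le1$ says that, from each $z_i$, the next grid point is reached before $0$ with probability at least $1/2$. For a given process, $\eta\to0$ as soon as the mesh of $z_0,\dots,z_m$ tends to $0$.

**Theorem 1.** *Assume $(\mathcal H)$, $\eta\le1$ and $k\ge p_0n$, where $p_0>0$. For each $s\ge1$ there is a constant $C$, depending only on $p_0$ and $s$, such that*
$$\mathbb P\Big(\Big|\frac{\tilde\alpha_n}{\alpha}-1\Big|>x\Big)\le C\Big(\frac{\log(2+L)}{n\,x^2}\Big)^{s},\qquad 0<x\le1 .$$
*In particular, $\tilde\alpha_n\to\alpha$ a.s. when the process and the barrier are fixed. When they depend on $n$, $\tilde\alpha_n/\alpha\to1$ in probability provided $\log(2+L)=o(n)$.*

The proof rests on five lemmas. The first one says that $y$ is a scale function.

**Lemma 1.** *The function $y$ is an increasing homeomorphism from $[x_0,M]$ onto $[1,1/\alpha]$, and $\mathbb P_x(T_0<\infty)=1$ for $x\in[x_0,M]$. For $a<x<b$ in $\{0\}\cup[x_0,M]$,*
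$$\mathbb P_x(T_b<T_a)=\frac{y(x)-y(a)}{y(b)-y(a)} .$$

*Proof.* Since $F$ is continuous, $\mathbb P_{x_0}(T_x<T_0)=1/y(x)\ge\alpha$ for $x\in[x_0,M]$. The strong Markov property at $T_x$ gives $\mathbb P_x(T_0<\infty)=1$, and $\mathbb P_x(T_b<T_0)=y(x)/y(b)$ for $b>x$. If $y(x)=y(b)$, the process would go from $x$ to $b$ and back infinitely often before $T_0$, which contradicts continuity. Finally, $\pi=\mathbb P_x(T_b<T_a)$ solves $y(x)/y(b)=\pi+(1-\pi)y(a)/y(b)$. □

We now introduce some notation. Assume $\eta\le1$ and set
$$t_i=1+L-u_i,\qquad \omega_i=t_i^{-1}+(nt_i)^{-1/2}\le 2t_i^{-1/2},\qquad \rho=\frac{\log(2+L)}n .$$
Sums over grid indices run from $0$ to $m-1$, and $\|\cdot\|_s$ is the norm of $\mathbb L^s(\mathbb P)$. We have $u_{i+1}-u_i\le\theta_i\le\frac32(u_{i+1}-u_i)$ and $t_i\le2t_{i+1}$. Comparison with integrals gives
$$\sum_i\frac{\theta_i}{t_i}\le\frac32\log(1+L),\qquad\sum_i\frac{\theta_i}{t_i^{3/2}}\le3,\qquad\sum_{i\ge l}\theta_i(1+u_i-u_l)^2e^{u_l-u_i}\le C.\tag{4}$$

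We call *design* an a.s. finite sequence of trajectories $X^1,\dots,X^J$, each run until $0$, with the following property. The decision to simulate $X^j$, and its starting point in $[x_0,M]$, depend only on the previous trajectories; given these, $X^j$ is a fresh copy of the process. The algorithm of Section 2 is a design, and (3) makes sense for every design.

Let $e_j\in\{0,\dots,m\}$ be the index of the first grid point visited by $X^j$, and put
$$K_i=\#\{j\le J:e_j>i\},\qquad G_i=\sum_{j\le J}\min(1,y_{e_j}/y_i)\ \ge K_i .$$
Every trajectory ends at $0$, and $y_iG_i=\sum_j\min(y_i,y_{e_j})$. Hence
$$D_0=G_0=J,\qquad D_{i+1}=U_i+K_i,\qquad y_{i+1}G_{i+1}=y_i(G_i+\theta_iK_i).\tag{5}$$

We say that a design satisfies **Condition $(\mathcal D)$**, with constants $c_0>0$ and $(C_s)_{s\ge1}$, if:

- almost surely, at least $c_0n$ trajectories visit $M$;
- there is a number $c\in[c_0,1]$ such that, for all $i$ and $s$,
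$$\|K_i-cnt_i\|_s\le C_s\,nt_i\omega_i,\qquad\|G_i-K_i\|_s\le C_s\,n .$$

When $L$ is bounded, the second requirement amounts to $\|J\|_s=O(n)$ for every $s$. From now on, $C$ and $n_0$ depend only on $s$ and on the constants in $(\mathcal D)$.

We use two standard inequalities for a martingale $\mathcal M$ null at $0$, with $s\ge2$. The Burkholder–Davis–Gundy (BDG) inequality is $\mathbb E|\mathcal M_\infty|^s\le C\,\mathbb E[\mathcal M]_\infty^{s/2}$, where $[\mathcal M]$ is the quadratic variation [14]. Rosenthal's inequality, in discrete time, is $\mathbb E|\mathcal M_\infty|^s\le C(\mathbb E\langle\mathcal M\rangle_\infty^{s/2}+\sum_j\mathbb E|\Delta\mathcal M_j|^s)$, where $\langle\mathcal M\rangle$ is the predictable quadratic variation [12].

**Lemma 2.** *Consider the algorithm of Section 2 with $k\ge p_0n$. Put $\mu=\sum_{j=k+1}^n1/j$ and $c=d/(n\mu)\in[k/n,1]$. For $0\le a\le b\le L$, let $B(a,b]$ be the number of trajectories whose starting point $q$ satisfies $u(q)\in(a,b]$. Then*
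$$\|B(a,b]-cn(b-a)\|_s\le d+C\big(1+\sqrt{n(b-a)}\big).\tag{6}$$
*Moreover, $(\mathcal D)$ holds with this $c$. All constants depend only on $p_0$ and $s$.*

*Proof.* We use the exponential scale, as in [11, 2]. For a trajectory started from $q$, the variable $u(\text{score})-u(q)$ is standard exponential. For $t\le L$, let $\Pi(t)$ count the simulated trajectories with $u(\text{score})\le t$. By lack of memory, $\Pi$ is a pure birth process whose rate in state $j$ is $\lambda_j=n-(j\bmod d)\in[k+1,n]$. A restart occurs whenever $\Pi$ reaches a multiple of $d$. In particular the algorithm stops, and at that moment more than $k$ scores are at least $M$.

The process $\mathcal M(t)=\sum_{j<\Pi(t)}\lambda_j^{-1}-t$ is a martingale. Its quadratic variation on $(a,b]$ is at most $k^{-2}(\Pi(b)-\Pi(a))$, and $\Pi(b)-\Pi(a)$ is dominated by a Poisson variable with mean $n(b-a)$. By BDG,
$$\|\mathcal M(b)-\mathcal M(a)\|_s\le Ck^{-1}\big(1+\sqrt{n(b-a)}\big).$$
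Since $0\le\sum_{j<\Pi}\lambda_j^{-1}-\mu\lfloor\Pi/d\rfloor<\mu$, we have
$$|B(a,b]-cn(b-a)|\le d+cn\,|\mathcal M(b)-\mathcal M(a)|,$$
and (6) follows.

A trajectory enters the grid at an endpoint of the cell in which it starts. Therefore
$$B(u_{i+1},L]\le K_i\le B(u_i,L],\qquad G_i-K_i\le n+\sum_{l\ge0}e^{2-l}B(u_i-l,u_i-l+1],$$
where intervals are intersected with $[0,L]$. With (6), this gives $(\mathcal D)$. □

The number of upcrossings $U_i$ is close to $G_i/\theta_i$. We measure the discrepancy by
$$Z_i=\theta_iU_i-G_i,\qquad\Lambda_i=\theta_i(U_i+1),\qquad\varepsilon_i=\frac{G_i}{\Lambda_i}-1=-\frac{Z_i+\theta_i}{\Lambda_i},\qquad Q=\sum_i\theta_i\varepsilon_i^2 .$$

**Lemma 3.** *Under $(\mathcal D)$, for $n\ge n_0$,*
$$\|Z_i\|_s\le C\sqrt{nt_i},\qquad\|1/\Lambda_i\|_s\le\frac C{nt_i},\qquad\|Q\|_s\le C\rho .$$

*Proof.* We may take for $s$ an integer at least $2$. Given the previous trajectories and $e_j$, the trajectory $X^j$ visits $z_i$ with probability $\pi_j=\min(1,y_{e_j}/y_i)$. From $z_i$, it reaches $z_{i+1}$ before $0$ with probability $1/(1+\theta_i)$, and it must then return to $z_i$. So, given a visit to $z_i$, its number $\Gamma$ of transitions $z_i\to z_{i+1}$ satisfies $\mathbb P(\Gamma\ge l)=(1+\theta_i)^{-l}$. The variable $\theta_i\Gamma$ has mean $1$ and is dominated by $3/2$ times a standard exponential variable.

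Thus $Z_i$ is a sum over $j$ of martingale differences, whose conditional absolute moments of orders $2$ and $s$ are at most $C\pi_j$. Since $\sum_j\pi_j=G_i$, Rosenthal's inequality gives
$$\mathbb E|Z_i|^s\le C\,(\mathbb EG_i^{s/2}+\mathbb EG_i)\le C(nt_i)^{s/2}.$$

For the second bound, append to the design infinitely many independent trajectories started from $M$. By the strong Markov property, the counts $\Gamma$ of the successive trajectories that visit $z_i$ are i.i.d. Let $\Sigma_H$ be the sum of the first $H$ of them. From $\mathbb P(\Sigma_H=j)=\binom{j+H-1}{j}\theta_i^H(1+\theta_i)^{-H-j}$ we get, for $H\ge2s$,
$$\frac{\mathbb P(\Sigma_H=j)}{(j+1)\cdots(j+s)}=\frac{\theta_i^{\,s}\,\mathbb P(\Sigma_{H-s}=j+s)}{(H-1)\cdots(H-s)} .$$
Summing over $j$ and using $(j+1)\cdots(j+s)\le s!\,(j+1)^s$, we obtain
$$\mathbb E\big[(\theta_i(\Sigma_H+1))^{-s}\big]\le s!\,(2/H)^s .$$

A trajectory that visits $M$, or enters the grid above $z_i$, visits $z_i$. Hence $U_i\ge\Sigma_{\lceil c_0n\rceil}$ always, and $U_i\ge\Sigma_{\lceil cnt_i/2\rceil}$ unless $K_i<cnt_i/2$. By Markov's inequality, the latter event has probability at most $C\omega_i^{4s}\le Ct_i^{-2s}$. Using the Cauchy–Schwarz inequality on that event, we find
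$$\mathbb E\Lambda_i^{-s}\le C(nt_i)^{-s}+Cn^{-s}\,t_i^{-s}.$$

Hölder's inequality now gives $\|\varepsilon_i\|_{2s}\le C(nt_i)^{-1/2}$, and the bound on $Q$ follows from (4). □

The next lemma is deterministic. It linearizes (3), with constants that depend neither on $m$ nor on $\alpha$. Put
$$\kappa_i=\frac{\theta_iK_i}{G_i+\theta_iK_i}\le\min\Big(\theta_i,\frac12\Big),\qquad\beta_i=\alpha y_i+(1-\alpha y_{i+1})\frac{\kappa_i}{\theta_i}\in[0,1].$$

**Lemma 4.** *There are absolute constants $Q_0>0$ and $C$ such that, if $Q\le Q_0$,*
$$\Big|\log\frac{\tilde\alpha_n}{\alpha}+\sum_i\theta_i\beta_i\varepsilon_i\Big|\le CQ+\frac1J .$$

*Proof.* We have $1/(U_j+1)=\theta_j(1+\varepsilon_j)/G_j$. By (5),
$$\frac{D_{j+1}+1}{U_j+1}=1+\frac{\theta_jK_j(1+\varepsilon_j)}{G_j}=\frac{y_{j+1}G_{j+1}}{y_jG_j}\,(1+\kappa_j\varepsilon_j).$$
So the products in (3) telescope. Set $w_i=\alpha\theta_iy_i=\theta_ie^{1-t_i}$ and $P_i=\sum_{j\ge i}\log(1+\kappa_j\varepsilon_j)$. Then $\sum_iw_i=1-\alpha$, and
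$$\frac{\alpha}{\tilde\alpha_n}=\alpha+\Big(1+\frac1J\Big)\sum_iw_i(1+\varepsilon_i)e^{P_0-P_i}.$$
Deleting the factor $1+1/J$ changes the logarithm by at most $1/J$. What remains is $e^{P_0}(1+V)$, where
$$V=\alpha(e^{-P_0}-1)+\sum_iw_i\big((1+\varepsilon_i)e^{-P_i}-1\big).$$

For $x\ge-1/2$ we have $|\log(1+x)|\le2|x|$ and $|\log(1+x)-x|\le x^2$. Since $\kappa_j\varepsilon_j\ge-1/2$, the Cauchy–Schwarz inequality gives
$$|P_i|\le2\sum_{j\ge i}\theta_j|\varepsilon_j|\le\sqrt{6t_iQ}.$$
This is at most $t_i/2$ when $Q\le1/24$.

Let $V_1=-\alpha P_0+\sum_iw_i(\varepsilon_i-P_i)$. Using $\alpha=e^{1-t_0}$, the second bound in (4), and Cauchy–Schwarz for the terms that contain $\varepsilon_i$, we obtain $|V_1|\le C\sqrt Q$ and
$$|V-V_1|\le\alpha P_0^2e^{t_0/2}+\sum_iw_i\big(P_i^2+|\varepsilon_iP_i|\big)e^{t_i/2}\le CQ .$$
If $Q_0$ is small enough, then $|V|\le1/2$, and
$$P_0+\log(1+V)=\sum_iw_i(\varepsilon_i+P_0-P_i)+O(Q)=\sum_iw_i\Big(\varepsilon_i+\sum_{j<i}\kappa_j\varepsilon_j\Big)+O(Q).$$
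Since $\sum_{i>j}w_i=1-\alpha y_{j+1}$, the last sum equals $\sum_j\theta_j\beta_j\varepsilon_j$. □

The coefficients of this expansion depend on the whole run. Replacing them by their means produces a martingale. Define
$$A_i=\frac{n\beta_i}{\Lambda_i},\qquad a_i=\mathbb EA_i,\qquad b_l=\sum_{i\ge l}\theta_ia_ie^{u_l-u_i},\qquad\theta_l'=1-\frac{y_{l-1}}{y_l},$$
$$\Phi=\frac1n\sum_i\theta_ia_iZ_i,\qquad R=\frac1n\sum_i\theta_i(A_i-a_i)Z_i .$$
Note that $\theta'_0=1$, and that $\theta_l'=\theta_{l-1}/(1+\theta_{l-1})$ for $l\ge1$.

**Lemma 5.** *Under $(\mathcal D)$, the following hold for $n\ge n_0$.*

*(i) $\big\|A_i-\frac1{ct_i(1+\theta_i)}\big\|_s\le C\omega_i/t_i$.*

*(ii) On $\{Q\le Q_0\}$ we have $\log(\tilde\alpha_n/\alpha)=\Phi+R+R'$, where $\|R'\|_s\le C\rho$ and*
$$\|R\|_s\le\frac C{\sqrt n}\sum_i\theta_i\sqrt{t_i}\,\|A_i-a_i\|_{2s}\le C(n^{-1/2}+\rho).\tag{7}$$

*(iii) $\Phi$ is the terminal value of a martingale with increments bounded by $C/n$, and $\|\Phi\|_s\le C\sqrt\rho$. Its quadratic variation satisfies*
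$$\Big\|\,n[\Phi]-\sum_l(\theta_l+\theta_l')\,b_l^2\,\frac{G_l}n\Big\|_s\le\frac C{\sqrt n}.\tag{8}$$

*Proof.* (i) By $(\mathcal D)$ and Lemma 3, both $G_i$ and $\Lambda_i$ are within $Cnt_i\omega_i$ of $cnt_i$ in every $\mathbb L^s$. Hence
$$\Big\|\frac n{\Lambda_i}-\frac1{ct_i}\Big\|_s=\Big\|\frac{cnt_i-\Lambda_i}{ct_i\Lambda_i}\Big\|_s\le\frac{C\omega_i}{t_i}.$$
Let $\chi_i=(G_i-K_i)/G_i\in[0,1]$. We have $cnt_i\chi_i\le G_i-K_i+|G_i-cnt_i|$, so $\|\chi_i\|_s\le C\omega_i$. Moreover,
$$\Big|\beta_i-\frac1{1+\theta_i}\Big|\le\alpha y_i+\alpha y_{i+1}+\chi_i\le3e^{1-t_i}+\chi_i .$$
This proves (i). In particular, $\|A_i\|_s\le C/t_i$.

(ii) We have
$$-\sum_i\theta_i\beta_i\varepsilon_i=\Phi+R+\frac1n\sum_i\theta_i^2A_i .$$
The last term has norm at most $C\rho$, by (i) and (4). So has the error in Lemma 4, by Lemma 3 and because $J\ge c_0n$. We set $R'=0$ outside $\{Q\le Q_0\}$. The bound (7) follows from Hölder's inequality, Lemma 3, (i) and (4).

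(iii) Put $Y_l=\theta_lU_l-\theta_l'D_l$. By (5), $y_lY_l=y_lZ_l-y_{l-1}Z_{l-1}$, where the last term is absent for $l=0$. Thus $Z_i=\sum_{l\le i}e^{u_l-u_i}Y_l$, and
$$\Phi=\frac1n\sum_lb_lY_l .$$
List all grid transitions in the order in which they are simulated. A transition out of $z_l$, with $l<m$, contributes $b_l/(ny_l)$ times the increment of $y$. By Lemma 1 and the strong Markov property, this contribution is centered given the past. Transitions out of $z_m$ contribute nothing. This is the required martingale.

Since $t_l/t_i\le1+u_i-u_l$ for $i\ge l$, (4) gives $0\le b_l\le C/t_l$. This bounds the increments. Next,
$$[\Phi]=\frac1{n^2}\sum_lb_l^2\big(\theta_l^2U_l+\theta_l'^2D_l\big),\qquad\theta_lU_l=G_l+Z_l,\qquad\theta_l'D_l=G_l+\frac{y_{l-1}}{y_l}Z_{l-1}.$$
Lemma 3 and (4) yield (8), and then $\|[\Phi]\|_s\le C\rho$. The BDG inequality gives the bound on $\Phi$. □

*Proof of the Theorem.* By Lemma 2, $(\mathcal D)$ holds. We may assume $n\ge n_0$ and $\rho\le x^2$, since otherwise the bound is trivial for $C$ large. Lemma 5 then gives $\|\Phi+R+R'\|_{2s}\le C\sqrt\rho$. If $|\log(\tilde\alpha_n/\alpha)|\le x/2$, then $|\tilde\alpha_n/\alpha-1|\le x$. So the probability in the theorem is at most
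$$\mathbb P(Q>Q_0)+\mathbb P\big(|\Phi+R+R'|>x/2\big)\le C\rho^s+C(\rho/x^2)^s .$$
Almost sure convergence follows from the case $s=2$ and the Borel–Cantelli lemma. □

**Remark.** The proof uses only $(\mathcal D)$, so the bound holds for every design that satisfies this condition.

## 4. ASYMPTOTIC NORMALITY

The variance depends on the design through the distribution of its starting points,
$$\nu_n=\frac1n\sum_{j\le J}\delta_{u(X^j_0)} .$$
For a finite nonzero measure $\nu$ on $[0,L]$, define
$$h(t)=\min(1,e^t)-\alpha e^t,\qquad g_\nu(t)=\int\min(1,e^{a-t})\,\nu(da),\qquad\mathcal V(\nu)=2\int_{-\infty}^L\frac{h(t)^2}{g_\nu(t)}\,dt .$$
With $N$ as in (1), we set $v_*(\alpha,p)=\mathcal V(\nu^p)$, where
$$\nu^p=\delta_0+(1-p)\sum_{l=1}^N\delta_{l\log(1/p)}\quad(p<1),\qquad\nu^1=\delta_0+\mathrm{Leb}_{[0,L]} .$$
Finally, let $c_p=(1-p)/\log(1/p)$ for $p<1$, and $c_1=1$.

**Theorem 2.** *Assume $(\mathcal H)$, $k/n\to p\in(0,1]$ and $\eta\to0$. The process and the barrier may depend on $n$; write $\alpha_n$ for the probability of the rare event.*

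*(a) Suppose that $\alpha_n\to\alpha\in(0,1)$ and that $\alpha$ is not an integer power of $p$. Then, with convergence of second moments,*
$$\sqrt n\Big(\frac{\tilde\alpha_n}{\alpha_n}-1\Big)\xrightarrow[n\to\infty]{\mathcal D}\mathcal N\big(0,v_*(\alpha,p)\big).$$

*(b) Suppose that $\alpha_n=\alpha$ is an integer power of $p<1$ and that $k=\lfloor np\rfloor$. The same conclusion holds if Step 2 is stopped as soon as at least $k-n^{3/4}$ current scores are at least $M$.*

*(c) Suppose that $\alpha_n\to0$ and $\log\log(1/\alpha_n)=o(n)$. Then*
$$\sqrt{\frac n{\log\log(1/\alpha_n)}}\,\Big(\frac{\tilde\alpha_n}{\alpha_n}-1\Big)\xrightarrow[n\to\infty]{\mathcal D}\mathcal N\Big(0,\frac2{c_p}\Big).$$

*Moreover, $v_*(\alpha,p)<v(\alpha,p)$ for all $\alpha\in(0,1)$ and $p\in(0,1]$.*

We begin with the comparison of the two variances.

**Lemma 6.** *We have $v_*(\alpha,p)<v(\alpha,p)$, and $v_*(\alpha,p)\sim(2/c_p)\log L$ as $\alpha\to0$. For $p=1$, formula (2) holds and $v_*(\alpha,1)\le5L/9$.*

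*Proof.* Write $g=g_{\nu^p}$. If $p=1$, then $g(t)=1+L-\max(t,0)$, which gives (2). The right-hand side of (2) vanishes at $L=0$. Its derivative in $L$ is $2x-x^2$, where $x=(1-e^{-L})/(1+L)\le1/3$. Hence $v_*(\alpha,1)\le5L/9$.

If $p<1$, put $\zeta_l=p^{-l}$ for $0\le l\le N$, and $\zeta_{N+1}=1/\alpha$. For $0\le l\le N$, consider the tent function
$$\gamma_l(x)=\min(\zeta_l,x)-\frac{\zeta_l}{\zeta_{l+1}}\min(\zeta_{l+1},x)\ge0,\qquad 2\int_0^{1/\alpha}\gamma_l(x)\,dx=\zeta_l(\zeta_{l+1}-\zeta_l).$$
For $x=e^t<1/\alpha$, telescoping gives
$$\sum_l\frac{\gamma_l(x)}{\zeta_l}=h(t),\qquad\sum_l\gamma_l(x)=x\,(g(t)-r)<x\,g(t).$$
By the Cauchy–Schwarz inequality,
$$v_*(\alpha,p)=2\int_0^{1/\alpha}\frac{h(\log x)^2}{x\,g(\log x)}\,dx<2\int_0^{1/\alpha}\sum_l\frac{\gamma_l(x)}{\zeta_l^2}\,dx=\sum_{l=0}^N\Big(\frac{\zeta_{l+1}}{\zeta_l}-1\Big)=v(\alpha,p).$$

For $t\in[0,L)$ and $l=\lfloor t/\log(1/p)\rfloor$, we have $g(t)=p^{-l}e^{-t}+(1-p)(N-l)$. Thus $g\ge p$ and $g(t)=c_p(1+L-t)+O(1)$, which gives the asymptotic equivalent. □

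We use the martingale central limit theorem in the following form [12, Theorem 3.2]. Consider a sequence of martingales null at $0$, whose increments are bounded by constants tending to $0$. If their quadratic variations tend in probability to a constant $\sigma^2$, their terminal values converge in law to $\mathcal N(0,\sigma^2)$. Our martingales have a random but finite number of steps, and can be truncated at a large deterministic time.

**Lemma 7.** *Consider designs that satisfy $(\mathcal D)$ with fixed constants. Suppose that $\eta\to0$, that $\alpha_n\to\alpha\in(0,1)$, and that $\nu_n$ converges weakly in probability to a deterministic measure $\nu$. Then $\sqrt n(\tilde\alpha_n/\alpha_n-1)$ converges in law to $\mathcal N(0,\mathcal V(\nu))$, with convergence of second moments.*

*Proof.* Write $g=g_\nu$ and $\bar K(t)=\nu((t,\infty))$. We have $g\ge\alpha c_0$ on $[0,L]$. The functions $a\mapsto\min(1,e^{a-t})$ are bounded by $1$ and are $1$-Lipschitz. Also $|u_{e_j}-u(X_0^j)|\le\eta$. Therefore
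$$\max_i|G_i/n-g(u_i)|\to0\quad\text{in probability.}\tag{9}$$

Let $t\in(0,L)$ not be an atom of $\nu$, and let $i=i(t)$ satisfy $u_i\le t<u_{i+1}$. Then $K_i/n\to\bar K(t)$ in probability. By (9) and Lemma 3, $\Lambda_i/n\to g(t)$ in probability. Hence
$$A_{i(t)}\longrightarrow a(t):=\frac{\alpha e^t}{g(t)}+\frac{h(t)\bar K(t)}{g(t)^2}.$$
By Lemma 5(i), the $A_i$ are bounded in every $\mathbb L^s$, so this convergence holds in every $\mathbb L^s$. Dominated convergence in $t$ and (7) give $\sqrt n\,\|R\|_2\to0$.

Since $g'=\bar K-g$ almost everywhere, the derivative of $e^{-t}h(t)/g(t)$ on $(0,L)$ is $-e^{-t}a(t)$. Also $h(L)=0$. By dominated convergence again, uniformly in $l$,
$$b_l=\int_{\min(u_l,L)}^La(t)e^{u_l-t}\,dt+o(1)=\frac{h(u_l)}{g(u_l)}+o(1).$$
Insert this and (9) in (8), keeping the term with $\theta_0'=1$ apart. The other terms form two Riemann sums, and we obtain, in probability,
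$$n[\Phi]\longrightarrow\frac{(1-\alpha)^2}{g(0)}+2\int_0^L\frac{h(t)^2}{g(t)}\,dt=\mathcal V(\nu).$$

Thus $\sqrt n\,\Phi$ converges in law to $\mathcal N(0,\mathcal V(\nu))$. Since $\rho=O(1/n)$, Lemmas 3 and 5(ii) give the same limit for $\sqrt n\log(\tilde\alpha_n/\alpha_n)$, and hence for $\Xi_n=\sqrt n(\tilde\alpha_n/\alpha_n-1)$.

Finally, the bound of Theorem 1 gives $\mathbb P(|\Xi_n|>x)\le Cx^{-4}$ for $x\le\sqrt n$. As $|\Xi_n|\le\sqrt n/\alpha_n$, this extends to all $x>0$ with a larger constant. So $(\Xi_n^2)$ is uniformly integrable. □

*Proof of the Theorem.* The last assertion is contained in Lemma 6.

(a) By Lemmas 2 and 7, it is enough to show that $\nu_n\to\nu^p$. If $p=1$, this follows from (6), because $d=o(n)$ and $c\to1$.

If $p<1$, continue the birth process $\Pi$ beyond the barrier. The time at which it reaches $ld$ has mean $l\mu\to l\log(1/p)$ and variance at most $l\,n/k^2$. Since $N\log(1/p)<L<(N+1)\log(1/p)$, we get $\mathbb P(\hat N=N)\to1$ and $\nu_n\to\nu^p$.

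(b) The modified algorithm is a design, and it stops no later than the original one. At least $k-n^{3/4}$ of its trajectories visit $M$. As $L$ is fixed, it satisfies $(\mathcal D)$ for large $n$.

For $l\le N$, the computation in (a) gives $u(\hat q_l)=l\log(1/p)+O_{\mathbb P}(n^{-1/2})$, with $\hat q_0=x_0$. Given $\hat q_l$, the number of scores at least $M$ after $l$ restarts of the original algorithm is binomial, with parameters $n$ and $\alpha\,y(\hat q_l)$. It therefore equals $np^{N+1-l}+O_{\mathbb P}(\sqrt n)$. With probability tending to one, the modified algorithm thus makes exactly $N$ restarts. So $\nu_n\to\nu^p$, and Lemma 7 applies.

(c) Here $L=\log(1/\alpha_n)\to\infty$, $\rho\to0$ and $c\to c_p$. Since $n^{-1/2}+\rho=o(\sqrt\rho)$, Lemmas 3 and 5(ii) give
$$\log(\tilde\alpha_n/\alpha_n)=\Phi+o_{\mathbb P}(\sqrt\rho).$$
By Lemma 5(i), $ct_ia_i=1+O(\eta+t_i^{-1/2})$. For $i\ge l$ and $\Delta=u_i-u_l$, we have $t_l/t_i\le1+\Delta$ and $0\le t_l/t_i-1\le\Delta(1+\Delta)/t_l$. Therefore
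$$ct_la_i=1+O\big((1+\Delta)^2(\eta+t_l^{-1/2})\big).$$
The identity $\theta_i/y_i=(1+\theta_i)(1/y_i-1/y_{i+1})$ gives
$$\sum_{i\ge l}\theta_ie^{u_l-u_i}=(1+O(\eta))(1-e^{1-t_l}).$$
With the third bound in (4), we conclude that $ct_lb_l=1+O(\eta+t_l^{-1/2})$.

By $(\mathcal D)$, $\|G_l/n-ct_l\|_1\le C\sqrt{t_l}$. It now follows from (8) and (4) that
$$n[\Phi]=(1+O(\eta))\sum_l\frac{\theta_l+\theta_l'}{ct_l}+O_{\mathbb P}(1)=\Big(\frac2{c_p}+o_{\mathbb P}(1)\Big)\log L .$$
The increments of $\Phi$ are $O(1/n)=o(\sqrt\rho)$. The martingale central limit theorem gives the result for $\log(\tilde\alpha_n/\alpha_n)$. Since $\rho\to0$, it also holds for $\tilde\alpha_n/\alpha_n-1$. □

## 5. OPTIMALITY

We now ask whether more can be extracted from the trajectories. To make the question meaningful, the dynamics must be unknown to the estimator, so we perturb the drift of a diffusion.

Let $f$ be bounded and measurable, with $\limsup_{x\to\infty}f(x)<0$. Let $\psi$ be bounded, measurable and zero outside $[0,M]$. We write $\mathbb P_\vartheta$ for the law of the simulation when
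$$dX_t=(f+\vartheta\psi)(X_t)\,dt+dW_t .\tag{10}$$
These processes satisfy $(\mathcal H)$. Let $\alpha_\vartheta$ be the probability of the rare event, and $\alpha=\alpha_0$. An *estimator* is any measurable function of all the simulated trajectories. The local minimax risk of a sequence of estimators is
$$\mathcal R_\psi(\check\alpha)=\lim_{a\to\infty}\ \liminf_{n\to\infty}\ \sup_{|\vartheta|\le a/\sqrt n}n\,\mathbb E_\vartheta(\check\alpha_n-\alpha_\vartheta)^2 .$$
In (a) and (b) below, $\tilde\alpha_n$ is computed on grids whose mesh tends to $0$.

**Theorem 3.** *(a) Run the algorithm of Section 2 with $k/n\to p\in(0,1]$, where $\alpha$ is not an integer power of $p$. Then $\mathcal R_\psi(\tilde\alpha)=\alpha^2v_*(\alpha,p)$ for every $\psi$. There is a $\psi$ for which no sequence of estimators has a smaller risk.*

*(b) There is a $\psi$ such that $\mathcal R_\psi(\check\alpha)\ge2\alpha^2(L-1+\alpha)$ for all estimators and all designs with $\mathbb E_\vartheta J\le n$ for every $\vartheta$. Equality holds for (3) computed from $n$ trajectories started at $M$.*

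*(c) Let $\alpha_n\to0$ with $n=O(\log\log(1/\alpha_n))$, and run the algorithm of Section 2 with $k\ge p_0n$. There are two sequences of diffusions (10), with the same $x_0$ and $M$ and with probabilities $\alpha_n$ and $(e^{-2}+o(1))\alpha_n$, such that no estimator has a relative error tending to $0$ in probability for both.*

Introduce the scale function and its normalized logarithm,
$$\varphi_\vartheta(x)=\int_0^x\exp\Big(-2\int_0^z(f+\vartheta\psi)\Big)dz,\qquad u_\vartheta=\log\frac{\varphi_\vartheta}{\varphi_\vartheta(x_0)} .$$
The function $u_\vartheta$ extends the function $u$ of Section 3 to $(0,M]$. We write $u=u_0$, and $h_\vartheta$ for the function $h$ built from $\alpha_\vartheta$.

**Lemma 8.** *Consider a design with $\mathbb E_\vartheta J<\infty$ for all $\vartheta$. Its Fisher information is*
$$I_n(\vartheta)=2n\int_0^M\frac{\psi(z)^2}{u_\vartheta'(z)}\ \mathbb E_\vartheta\big[g_{\nu_n}(u_\vartheta(z))\big]\,dz ,$$
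*and the Kullback–Leibler divergence is $\mathrm{KL}(\mathbb P_0\|\mathbb P_\vartheta)=\vartheta^2I_n(0)/2$. Moreover,*
$$\partial_\vartheta\log\alpha_\vartheta=2\int_0^M\psi(z)\,h_\vartheta(u_\vartheta(z))\,dz .$$

*Proof.* Under every $\mathbb P_\vartheta$, the run consists of finitely many trajectories of finite duration. The rule that chooses the starting points does not involve $\vartheta$. Girsanov's theorem, applied to each trajectory in turn, gives $d\mathbb P_\vartheta/d\mathbb P_0=\exp(\vartheta\mathcal A-\vartheta^2\mathcal B/2)$, where
$$\mathcal A=\sum_{j\le J}\int_0^{T_0^j}\psi(X^j_t)\big(dX_t^j-f(X_t^j)\,dt\big),\qquad\mathcal B=\sum_{j\le J}\int_0^{T^j_0}\psi(X^j_t)^2\,dt .$$
Under $\mathbb P_\vartheta$, the derivative $\mathcal A-\vartheta\mathcal B$ of the log-likelihood is a stochastic integral with quadratic variation $\mathcal B$.

Started from $x$ and killed at $0$, the diffusion has mean occupation density
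$$\frac{2\varphi_\vartheta(\min(x,z))}{\varphi_\vartheta'(z)}=\frac{2\min(1,e^{u_\vartheta(x)-u_\vartheta(z)})}{u_\vartheta'(z)} .$$
Summing over trajectories shows that $\mathbb E_\vartheta\mathcal B$ is the finite quantity $I_n(\vartheta)$ of the statement. So $\mathcal A-\vartheta\mathcal B$ is centered with variance $I_n(\vartheta)$, which proves the first two claims.

The last claim follows from $\alpha_\vartheta=\varphi_\vartheta(x_0)/\varphi_\vartheta(M)$ and
$$\partial_\vartheta\varphi_\vartheta(x)=-2\int_0^x\psi(z)\big(\varphi_\vartheta(x)-\varphi_\vartheta(z)\big)\,dz .\qquad\square$$

*Proof of the Theorem.* The likelihood is smooth and positive, and its logarithmic derivative is centered. We may therefore apply the van Trees inequality [9], with the prior density $\varpi(\vartheta)=\delta^{-1}\cos^2(\pi\vartheta/(2\delta))$ on $[-\delta,\delta]$. It gives
$$\sup_{|\vartheta|\le\delta}\mathbb E_\vartheta(\check\alpha_n-\alpha_\vartheta)^2\ge\frac{\big(\int\partial_\vartheta\alpha_\vartheta\,\varpi(\vartheta)\,d\vartheta\big)^2}{\int I_n(\vartheta)\,\varpi(\vartheta)\,d\vartheta+\pi^2/\delta^2}.\tag{11}$$

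(a) The functions $u_\vartheta$, $|\vartheta|\le1$, are uniformly Lipschitz on $[x_0,M]$. So $\eta\to0$ along every sequence $\vartheta_n\to0$, and Theorem 2(a) gives the risk of $\tilde\alpha_n$.

For the lower bound, take $\psi=h(u)u'/g_{\nu^p}(u)$ on $(0,M]$. It is bounded, because $h(u)u'=(1-\alpha)\varphi_0'/\varphi_0(x_0)$ on $(0,x_0]$. By Lemma 8, $\partial_\vartheta\alpha_\vartheta\to\alpha v_*$ as $\vartheta\to0$, where $v_*=v_*(\alpha,p)$.

Along every sequence $\vartheta_n\to0$, we have seen that $\nu_n\to\nu^p$ in probability and that $J/n$ is bounded in $\mathbb L^2$. Dominated convergence in Lemma 8 then gives $I_n(\vartheta_n)/n\to v_*$. With $\delta=a/\sqrt n$, the right-hand side of (11), multiplied by $n$, tends to $\alpha^2v_*^2/(v_*+\pi^2/a^2)$. It remains to let $a\to\infty$.

(b) Take $\psi=h(u)u'$. Since $\mathbb E_\vartheta g_{\nu_n}\le\mathbb E_\vartheta J/n\le1$, inequality (11) gives in the same way the lower bound
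$$2\alpha^2\int_{-\infty}^Lh(t)^2\,dt=2\alpha^2(L-1+\alpha).$$
The design made of $n$ trajectories started at $M$ satisfies $(\mathcal D)$. For this design $\nu=\delta_L$, and $g_\nu=1$ on $(-\infty,L]$. Lemma 7 gives equality.

(c) Take $f=-1/2$, $x_0=\log2$ and $M=\log(1+1/\alpha_n)$. Then $\varphi_0(z)=e^z-1$, and the rare event has probability $\alpha_n$. Take $\psi(z)=-1/(1+M-z)$ on $[0,M]$, and $\vartheta=1/\log(1+M)$. On $[0,M]$,
$$\varphi_\vartheta'(z)=e^{z+2}(1+M-z)^{-2\vartheta}.$$
Hence $\varphi_\vartheta(x_0)\to1$ and $\varphi_\vartheta(M)\sim e^{M+2}$, so that $\alpha_\vartheta\sim e^{-2}\alpha_n$.

We have $1/u'\le1$ and $L-\max(u(z),0)\le M-z+\log2$. Splitting the lower starting levels into unit intervals, as in Lemma 2, we deduce from (6) that $\mathbb E_0\,g_{\nu_n}(u(z))\le C(1+M-z)$. By Lemma 8,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\vartheta)\le C\vartheta^2n\log(1+M)=\frac{Cn}{\log(1+M)}=O(1).$$

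The two error probabilities of any test between $\mathbb P_0$ and $\mathbb P_\vartheta$ add up to at least $\frac12e^{-\mathrm{KL}}$ [17, Chapter 2]. If the relative error of $\check\alpha_n$ tended to $0$ under both laws, comparing $\check\alpha_n$ with $\alpha_n/e$ would give a test whose errors vanish. This is a contradiction. □

## 6. NUMERICAL EXAMPLE

The figures below are evaluations of the variance formulas, not simulation results.

The test case of [4] is a Brownian motion with drift $-1$, with $x_0=1$ and $M=12$, for which $\alpha\approx2.412\times10^{-10}$. A grid of spacing $1/4$ already satisfies $\eta\le1$. In the limit of fine grids, the variance falls from $31.9$ to about $6.9$ for $p=1/2$, and from $22.1$ to about $4.7$ for $p=1$. So replacing half of the particles at a time, which is easy to parallelize, now gives a smaller variance than $\hat\alpha_n$ has for any $p$.

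The gain increases with the rarity of the event. From (2),
$$v_*(\alpha,1)=2\log(1+L)-1.6627\ldots+\frac1{1+L}+O(\alpha),$$
which gives the following values.

| $\alpha$ | $10^{-3}$ | $10^{-9}$ | $10^{-30}$ | $10^{-100}$ |
|---|---|---|---|---|
| $v(\alpha,1)$ | 6.9 | 20.7 | 69.1 | 230.3 |
| $v_*(\alpha,1)$ | 2.6 | 4.5 | 6.9 | 9.2 |

## 7. COMPARISON WITH EXISTING ALGORITHMS

### 7.1. Complexity and Variance

The estimators $\hat\alpha_n$ and $\tilde\alpha_n$ are computed from the same run. The extra work consists in updating $2m$ counters and in evaluating (3), which takes $O(m)$ operations. For a given process, $m$ may tend to infinity as slowly as one wishes.

In [4], the cost of simulation is measured by the number of trajectories, which is about $n(1+L)$ when $p=1$. The product of this cost and the relative asymptotic variance is $L(1+L)$ for $\hat\alpha_n$. For $\tilde\alpha_n$, it is equivalent to $2L\log L$. If the starting points may be chosen freely, Theorem 3(b) shows that the best possible value for the diffusions (10) is $2(L-1+\alpha)$, and (3) attains it.

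Truncation methods such as RESTART [19] deal with the long descents in the opposite way, by not simulating them. We make no comparison with these methods in terms of simulated time.

### 7.2. Earlier Results on Adaptive Splitting

The case $k=n-1$ was analyzed by Guyader, Hengartner and Matzner-Løber [11], who showed that $\hat N$ is Poisson with mean $nL$. Bréhier, Lelièvre and Rousset [2] treated a fixed number of replaced particles, and Bréhier, Goudenège and Tudela [1] proved the corresponding central limit theorem, with variance $L$. As discussed by Walter [20], this is the Cramér–Rao bound for the Poisson count. Theorem 2 does not contradict that bound, since it uses more than the scores.

The Poisson law also shows that $\log\hat\alpha_n$ fluctuates on the scale $\sqrt{L/n}$. That estimator therefore needs $n\gg L$ to be accurate. By Theorems 1 and 3(c), the exact requirement for the full trajectories is $n\gg\log L$.

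Cérou, Delyon, Guyader and Rousset [3] proved a central limit theorem for multidimensional diffusions, and Cérou, Guyader and Rousset [5] treated replacement by batches. In both works, the relative variance is at least $L$, whatever the importance function.

### 7.3. Estimation by Transition Counts

Reducing a trajectory to the sequence of surfaces that it crosses is the principle of milestoning [8]. This sequence is a Markov chain for level sets of the committor function [18], and statistical estimation of milestoning models is studied in [16].

In reinforcement learning, the plug-in estimator is known as least-squares temporal difference learning. Its advantage over direct Monte Carlo is established in [10]. Cheikhi and Russo [6] explain this advantage by the pooling of trajectories, which is also the mechanism at work here. Efficient estimators based on occupation measures of ergodic diffusions are described in [15].

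The closest result is that of Cheng and Weare [7]. They prove a central limit theorem and relative variance bounds for rare events, for finite Markov chains observed through i.i.d. short trajectories. Their bounds require an initial law that already covers the rare region. In our setting that region is reached adaptively, the trajectories are dependent, and both the number of states and the rarity may grow with $n$.

### 7.4. Generalization

Sections 3 and 4 use the process only through the strong Markov property, continuity and Lemma 1. Consider then a continuous strong Markov process in any dimension, with a continuous importance function $\xi$. Suppose that, from every state $x$ with $\xi(x)\in[x_0,M]$, the process $\xi(X)$ hits $0$ almost surely. Suppose also that its probability of first reaching $M$ is a positive, continuous and strictly increasing function of $\xi(x)$ alone. This function need not be known. Then Lemma 1 holds for $\xi(X)$, and so do Theorems 1 and 2. This is the situation in which the variance of [3] is smallest.

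For other importance functions in dimension two or more, the sequence of levels need not be Markov, and we do not claim that (3) is consistent. Nor do we claim that $\tilde\alpha_n$ is unbiased. As in [4], time discretization errors are not considered.

## 8. CONCLUSION

In dimension one, the variance $\log(1/\alpha)$ of adaptive multilevel splitting comes from keeping only the maxima of the trajectories. Counting their crossings of a fine grid lowers it to the order $\log\log(1/\alpha)$, under the same hypothesis and with no further simulation. The same count allows the number of particles to be exponentially smaller than before. For diffusions with unknown drift, both improvements are optimal in the sense of Theorem 3.
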